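# The least matrix order in linear reductions of second-order cone complementarity to semidefinite complementarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The second-order cone complementarity problem (SOCCP) is commonly reduced to a semidefinite complementarity problem (SDCP) by means of arrow matrices. For a cone in $\mathbb R^n$, $n\ge3$, this takes $n(n-1)/2$ auxiliary variables. In this paper, we ask how large the matrices must be in a linear reduction of a single cone that uses only $k$ auxiliary variables. Let $J=\lfloor k/2\rfloor+1$. For reductions that preserve monotonicity, we find the least order exactly, in terms of Hurwitz–Radon numbers, whenever $8J\le n-2$. It lies between $J2^{(n-2)/(2J)}$ and four times this number. For all other $k$ it is $\frac83\max\{n-k,0\}+O(\sqrt n)$. Hence order $n^\gamma$, with $\gamma>1$ fixed, requires asymptotically $n/((\gamma-1)\log_2n)$ auxiliary variables. We show that giving up monotonicity saves asymptotically exactly half of them. The proofs rest on an extension of the Hurwitz–Radon theorem to spaces of matrices whose Gram matrices span few dimensions.

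**Key words.** Second-order cone – Complementarity – Semidefinite lift – Auxiliary variables – Hurwitz–Radon number – Merit function

## 1. Introduction

Let $n\ge3$ and $\mathcal K^n:=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{n-1}\mid\|x_2\|\le x_1\}$. Given continuously differentiable $F,G:\mathbb R^n\to\mathbb R^n$, the *second-order cone complementarity problem* (SOCCP) asks for $\zeta$ such that $x=F(\zeta)$ and $y=G(\zeta)$ satisfy

$$x\in\mathcal K^n,\qquad y\in\mathcal K^n,\qquad\langle x,y\rangle=0.\tag{1}$$

In the *semidefinite complementarity problem* (SDCP), the place of (1) is taken by the condition

$$X\succeq0,\qquad Y\succeq0,\qquad\langle X,Y\rangle=0\tag{2}$$

on real symmetric matrices.

Chen and Tseng [2] studied the Fischer–Burmeister merit function

$$\psi_{\rm FB}(x,y):=\tfrac12\|(x^2+y^2)^{1/2}-x-y\|^2,$$

where $x^2:=(\|x\|^2,2x_1x_2)$ and the square root is taken in $\mathcal K^n$. They also asked whether merit functions for SOCCP can be had by composing those for SDCP [13] with a linear mapping. The obvious candidate uses the arrow matrix

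$$L_x:=\begin{bmatrix}x_1&x_2^T\\x_2&x_1I\end{bmatrix},$$

which is positive semidefinite exactly when $x\in\mathcal K^n$. Their closing remark shows that this fails: (1) does not imply (2) for $(X,Y)=(L_x,L_y)$. A correct reduction keeps $X=L_x$ and lets $Y$ be any symmetric matrix that the adjoint of $x\mapsto L_x$ sends to $y$; see [12]. This adds $n(n-1)/2$ unknowns, and it is left open in [2] whether the increase in dimension can be mitigated.

To study all linear mappings at once, we make the following definition. A *reduction of order $q$ with $k$ auxiliary variables* is a pair of linear mappings $X,Y$ from $\mathbb R^n\times\mathbb R^n\times\mathbb R^k$ to the $q\times q$ real symmetric matrices such that

$$(x,y)\text{ satisfies (1)}\iff\big(X(x,y,u),Y(x,y,u)\big)\text{ satisfies (2) for some }u\in\mathbb R^k.$$

Composing a reduction with an SDCP merit function turns SOCCP into a minimization problem in the $n+k$ variables $(\zeta,u)$. We call the reduction *monotone* if, for all $(x,y,u)$,

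$$\langle x,y\rangle\ge0\quad\Longrightarrow\quad\langle X(x,y,u),Y(x,y,u)\rangle\ge0.\tag{3}$$

This is exactly the condition for all jointly monotone $F,G$, in the sense of [2, Section 5], to yield jointly monotone matrix mappings of $(\zeta,u)$. (For necessity, take $F(\zeta)=\zeta_1x$ and $G(\zeta)=\zeta_1y$.) The arrow reduction is monotone. Let $q(n,k)$ be the least order of a monotone reduction with $k$ auxiliary variables, and let $\bar q(n,k)$ be the least order when (3) is not required. Both are nonincreasing in $k$, since variables may go unused.

Earlier work bears on the two ends of the range of $k$. Clifford matrices embed $\mathcal K^n$ isometrically in a semidefinite cone of order about $2^{n/2}$, which gives a reduction with $k=0$; see [9, 10]. Exponential lower bounds for isometric embeddings follow from [9], and the Effros–Størmer theorem [4] ties positive projections to Jordan algebras. We therefore regard exponential growth at $k=0$ as essentially known.

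If only membership in $\mathcal K^n$ is to be represented, small matrices suffice. Without auxiliary variables the least order lies between $(n-1)/2$ and $n-1$, by Kummer [6]. With arbitrarily many, Li and Shu [7] recently showed that the least order for the unit ball of $\mathbb R^{n-1}$ is $\lceil2\sqrt{n-2}\,\rceil$. These results do not count the variables needed on the dual side, which a complementarity problem must carry as well.

How does the least order fall from $2^{n/2}$ to $2\sqrt n$ as auxiliary variables are admitted? We have not found this question in the literature, and we answer it here. Let $\rho$ be the Hurwitz–Radon function and let $J:=\lfloor k/2\rfloor+1$. We show in Proposition 2 that, if $8J\le n-2$, then

$$q(n,k)=2\min\Big\{r_1+\dots+r_j\ \Big|\ j\le J,\ \ \rho(r_1)+\dots+\rho(r_j)\ge n-2\Big\}.$$

Thus it is exactly optimal to split $\mathcal K^n$ into at most $J$ smaller cones, in the spirit of the "tower of variables" of Ben-Tal and Nemirovski [1], and to embed each by Clifford matrices. If $8J>n-2$, then $q(n,k)=\frac83\max\{n-k,0\}+O(\sqrt n)$. The constant $\frac83$ comes from the octonions.

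Proposition 3 treats reductions that need not be monotone. It shows that these too need $\Omega(n/\log n)$ auxiliary variables if their order is polynomial in $n$. Proposition 4 shows that the reductions attaining the formula above retain the stationary point property proved in [2].

We write $d:=n-2$ and $\tau_+:=\max\{\tau,0\}$. For matrices, $\langle A,B\rangle:=\operatorname{tr}(A^TB)$ and $\|A\|$ is the Frobenius norm. For a given reduction, $\Sigma$ denotes the set of $p=(x,y,u)$ for which $(X(p),Y(p))$ satisfies (2), and

$$\omega(p,p'):=\langle X(p),Y(p')\rangle+\langle X(p'),Y(p)\rangle.$$

For $p,p'\in\Sigma$ we have $\omega(p,p')\ge0$, with equality if and only if $p+p'\in\Sigma$.

## 2. Hurwitz spaces and Hurwitz–Radon numbers

A subspace of $\mathbb R^{r\times r}$ is a *Hurwitz space* if each of its elements is a scalar multiple of an orthogonal matrix. If $r$ is an odd multiple of $2^{4\alpha+\beta}$ with $0\le\beta\le3$, then $\rho(r):=8\alpha+2^\beta$. We collect the known facts that we need.

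**Property 1.**

(a) The largest dimension of a Hurwitz space in $\mathbb R^{r\times r}$ is $\rho(r)$.

(b) $\rho(r)\le\min\{r,\,2\log_2r+2\}\le2+\frac34r$. If $r$ is a power of 2, then $\rho(r)\ge2\log_2r$.

(c) If $r\ge16$ is a power of 2, then $2\rho(r/2)\ge\rho(r)+4$.

(d) Parametrize a Hurwitz space of dimension $m$ in $\mathbb R^{r\times r}$ linearly as $C(h)$, $h\in\mathbb R^m$, with $C(h)^TC(h)=\|h\|^2I$. For $v=(\tau,\tau',h)\in\mathbb R^{m+2}$, let

$$M(v):=\begin{bmatrix}(\tau+\tau')I&C(h)\\C(h)^T&(\tau-\tau')I\end{bmatrix}.$$

Then $M(v)^2=M(v^2)$ and $\langle M(v),M(w)\rangle=2r\langle v,w\rangle$. Moreover, $M(v)\succeq0$ if and only if $v\in\mathcal K^{m+2}$.

Part (a) is the Hurwitz–Radon theorem [11]. Parts (b) and (c) follow from the formula for $\rho$; for (c), note that $\rho(r)-\rho(r/2)\le4$ and $\rho(r/2)\ge8$. Part (d) is the Clifford embedding. It holds because $M(v)-\tau I$ has trace zero and square $(\tau'^2+\|h\|^2)I$.

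For positive integers $m$ and $J$, let $H(m,J)$ be the least sum $r_1+\dots+r_j$ of $j\le J$ positive integers with $\rho(r_1)+\dots+\rho(r_j)\ge m$.

**Lemma 1.** *We have $2H(m,J)\le4J2^{m/(2J)}$. If $m\ge3J$, then $2H(m,J)\ge J2^{m/(2J)}$, with equality when $8J$ divides $m$.*

*Proof.* For the upper bound, take $J$ integers equal to $2^{\lceil m/(2J)\rceil}$. For any admissible $r_1,\dots,r_j$, Property 1(b) gives $\sum_i\log_2(2r_i)\ge m/2$. Hence $\sum_i2r_i\ge j2^{m/(2j)}$ by the arithmetic–geometric mean inequality, and the right side decreases in $j$ for $j\le m/3$. If $m=8\alpha J$, then $J$ integers equal to $2^{4\alpha-1}$ attain the bound. ∎

## 3. Matrix spaces whose Gram matrices span few dimensions

For a subspace $\mathcal B\subseteq\mathbb R^{r\times s}$, let

$$\mathcal R(\mathcal B):=\operatorname{span}\{B^TB\mid B\in\mathcal B\},\qquad\mathcal L(\mathcal B):=\operatorname{span}\{BB^T\mid B\in\mathcal B\},$$

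$$g(\mathcal B):=\dim\mathcal R(\mathcal B)+\dim\mathcal L(\mathcal B),\qquad c(\mathcal B):=\dim\operatorname{span}\{(B^TB,BB^T)\mid B\in\mathcal B\}.$$

A nonzero Hurwitz space has $g=2$ and $c=1$. The following key lemma shows that, apart from $e$ exceptional dimensions, every space is built from Hurwitz spaces, and that $g$ and $c$ bound both $e$ and the number of pieces. It will be used to prove Propositions 2 and 3.

**Lemma 2.** *For every nonzero subspace $\mathcal B\subseteq\mathbb R^{r\times s}$ there are integers $j\ge1$, $e\ge0$ and $r_1,\dots,r_j\ge1$ with the following properties.*

(a) *$r_1+\dots+r_j\le\min\{r,s\}$ and $\dim\mathcal B\le e+\rho(r_1)+\dots+\rho(r_j)$.*

(b) *$c(\mathcal B)\ge j+e$ and $g(\mathcal B)\ge2j+e$.*

(c) *If $e\ge1$, then $g(\mathcal B)\ge2j+2$.*

*Proof.* (a) Choose $B_0\in\mathcal B$ with the largest possible number $\ell$ of distinct nonzero singular values. After orthogonal changes of basis on both sides,

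$$B_0=\operatorname{diag}(\sigma_1I_{r_1},\dots,\sigma_\ell I_{r_\ell},0),$$

with distinct $\sigma_i>0$. We give the index 0 to the last block, which may be rectangular or empty, and we partition all matrices accordingly. Let $\mathcal D$ be the subspace of block diagonal elements of $\mathcal B$, and let $e:=\dim\mathcal B-\dim\mathcal D$.

If $D\in\mathcal D$ is near $B_0$, then the singular values of $D_{ii}$ are near $\sigma_i$ for $i\ge1$, and those of $D_{00}$ are near 0. The maximality of $\ell$ therefore forces

$$D_{00}=0,\qquad D_{ii}^TD_{ii}=D_{ii}D_{ii}^T=\theta_i(D)I\quad(i=1,\dots,\ell),\tag{4}$$

where $\theta_i(D):=\|D_{ii}\|^2/r_i$. These polynomial identities hold on an open subset of $\mathcal D$, and so on all of $\mathcal D$.

Renumber the blocks so that $\theta_1,\dots,\theta_j$ form a basis for the span of the quadratic forms $\theta_1,\dots,\theta_\ell$. If $D_{11},\dots,D_{jj}$ vanish, then all $\theta_i(D)$ vanish and $D=0$. By (4), the blocks $D_{ii}$, $D\in\mathcal D$, form a Hurwitz space for each $i\ge1$. Thus $\dim\mathcal D\le\sum_{i\le j}\rho(r_i)$ by Property 1(a).

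(b) Let $\mathcal P\subseteq\mathbb R^\ell$ be the span of the vectors $(\theta_1(D),\dots,\theta_\ell(D))$, $D\in\mathcal D$. It has dimension $j$. By (4), each of $\mathcal R(\mathcal D)$ and $\mathcal L(\mathcal D)$ consists of the matrices

$$\operatorname{diag}(\pi_1I,\dots,\pi_\ell I,0),\qquad\pi\in\mathcal P.\tag{5}$$

Hence $g(\mathcal D)=2j$, and likewise $c(\mathcal D)=j$.

For $B\in\mathcal B$, let $S(B):=B_0^TB+B^TB_0$ and $T(B):=BB_0^T+B_0B^T$. By polarization, $(S(B),T(B))$ lies in the span that defines $c(\mathcal B)$. For distinct $i,l\ge1$, the $(i,l)$ blocks of $S(B)$ and $T(B)$ are

$$\sigma_iB_{il}+\sigma_lB_{li}^T\qquad\text{and}\qquad\sigma_lB_{il}+\sigma_iB_{li}^T.$$

Their $(i,0)$ blocks are $\sigma_iB_{i0}$ and $\sigma_iB_{0i}^T$. Since $\sigma_i^2\ne\sigma_l^2$,

$$S(B)\text{ and }T(B)\text{ are both block diagonal}\iff B\in\mathcal D.\tag{6}$$

Now apply the linear mapping that erases all diagonal blocks to the span that defines $c(\mathcal B)$, and also to $\mathcal R(\mathcal B)\times\mathcal L(\mathcal B)$. In both cases the image has dimension at least $e$, by (6). The kernels have dimensions at least $j$ and $2j$, respectively.

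(c) Suppose that $e\ge1$ and $g(\mathcal B)=2j+1$. Transposing if necessary, we may assume that $\mathcal R(\mathcal B)=\mathcal R(\mathcal D)$ and $\dim\mathcal L(\mathcal B)=j+1$. Take $B\in\mathcal B\setminus\mathcal D$. Then $S(B)$ is block diagonal, so $T(B)$ is not, by (6). Hence $BB^T-\tau T(B)\in\mathcal L(\mathcal D)$ for some $\tau$.

Replace $B$ by $B-\tau B_0$. Then $B^TB$ and $BB^T$ both have the form (5), say with vectors $\pi$ and $\pi'$. In particular, block row 0 and block column 0 of $B$ vanish. So $B_{il}\ne0$ for some distinct $i,l\ge1$.

For every $D\in\mathcal D$, the matrix $D^TB+B^TD\in\mathcal R(\mathcal B)$ is block diagonal. Thus $D_{ii}^TB_{il}=-B_{li}^TD_{ll}$, and (4) gives

$$\theta_i(D)\|B_{il}\|^2=\theta_l(D)\|B_{li}\|^2.$$

The case $D=B_0$ shows that $B_{li}\ne0$ and that $\theta_i=\kappa\theta_l$ with $\kappa:=\sigma_i^2/\sigma_l^2\ne1$. Hence $\pi_i=\kappa\pi_l$ and $\pi'_i=\kappa\pi'_l$. The $(i,l)$ and $(l,i)$ blocks of the identity $(BB^T)B=B(B^TB)$ give $\pi'_i=\pi_l$ and $\pi'_l=\pi_i$. Therefore

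$$\pi_l=\pi_i'=\kappa\pi_l'=\kappa\pi_i=\kappa^2\pi_l.$$

So $\pi_l=0$ and block column $l$ of $B$ vanishes, contradicting $B_{il}\ne0$. ∎

## 4. Least order of monotone reductions

In this section we show that finding $q(n,k)$ is equivalent to an extremal problem for the spaces of Section 3, and we then solve that problem. We begin with the construction. The matrix $X$ below has the block form used by Li and Shu [7], with its lower right block restricted to $\mathcal R(\mathcal B)$.

**Lemma 3.** *Every subspace $\mathcal B\subseteq\mathbb R^{r\times s}$ of dimension $d$ yields a reduction of order $r+s$ with $g(\mathcal B)-2$ auxiliary variables that satisfies $\langle X,Y\rangle=\langle x,y\rangle$ identically.*

*Proof.* By an isometry, identify $\mathbb R^n$ with $\mathbb R\times\mathbb R\times\mathcal B$ in such a way that, for $x=(\alpha,\beta,B)$ and $y=(\alpha',\beta',B')$,

$$\langle x,y\rangle=\alpha\alpha'+\beta\beta'+2\langle B,B'\rangle,\qquad\mathcal K^n=\{x\mid\alpha\ge0,\ \beta\ge0,\ \alpha\beta\ge\|B\|^2\}.$$

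Fix positive semidefinite matrices $Z_0\in\mathcal R(\mathcal B)$ and $Z_0'\in\mathcal L(\mathcal B)$ of trace 1. The auxiliary variables are matrices $u_1\in\mathcal R(\mathcal B)$ and $u_2\in\mathcal L(\mathcal B)$ of trace 0. Put

$$X:=\begin{bmatrix}\alpha I&B\\B^T&\beta Z_0+u_1\end{bmatrix},\qquad Y:=\begin{bmatrix}\alpha'Z_0'+u_2&B'\\B'^T&\beta'I\end{bmatrix}.\tag{7}$$

Then $\langle X,Y\rangle=\langle x,y\rangle$.

If $X\succeq0$, then $\alpha,\beta\ge0$ and $\alpha(\beta Z_0+u_1)\succeq B^TB$. Taking traces gives $x\in\mathcal K^n$. Conversely, let $x\in\mathcal K^n$. If $B=0$, take $u_1=0$; otherwise choose $u_1$ so that $\beta Z_0+u_1=\beta B^TB/\|B\|^2$. In both cases $X\succeq0$. The same reasoning applies to $Y$ and $y$. ∎

For the converse, we follow the matrices along the boundary of the cone. For $t\in\mathbb R^d$, let

$$x(t):=(1+\|t\|^2,\ 1-\|t\|^2,\ 2t),\qquad y(t):=\tfrac12(1+\|t\|^2,\ \|t\|^2-1,\ -2t).$$

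Both vectors lie in $\mathcal K^n$, and

$$\langle x(t),y(t')\rangle=\|t-t'\|^2.\tag{8}$$

We use the following standard *selection principle* [3, Chapters 6 and 7]: a semialgebraic subset of $\mathbb R^d\times\mathbb R^N$ whose projection to $\mathbb R^d$ has interior points contains the graph of a $C^1$ mapping on a nonempty open set. By shrinking that set, we can also make any two continuous matrix functions have constant ranks. Below, $\dot P(h)$ denotes the derivative of $P$ at a fixed point $t$ in the direction $h$.

**Lemma 4.** *Let $P,Q$ be $C^1$ mappings from a neighborhood of $t\in\mathbb R^d$ to the $q\times q$ positive semidefinite matrices, with constant ranks $r,s$ and with $\langle P,Q\rangle\equiv0$. Then $r+s\le q$. Moreover, there are $U\in\mathbb R^{q\times r}$ and $V\in\mathbb R^{q\times s}$ with $P(t)=UU^T$, $Q(t)=VV^T$, $U^TV=0$, and a linear mapping $B:\mathbb R^d\to\mathbb R^{r\times s}$, such that*

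$$V^TP(t+h)V=B(h)^TB(h)+o(\|h\|^2),\qquad U^TQ(t+h)U=B(h)B(h)^T+o(\|h\|^2),\tag{9}$$

$$\dot P(h)V=UB(h),\qquad\dot Q(h)U=-VB(h)^T,\qquad\langle\dot P(h),\dot Q(h')\rangle=-2\langle B(h),B(h')\rangle.\tag{10}$$

*Proof.* Let the columns of $A$ be a basis for the range of $P(t)$. Near $t$, the mapping $U(\cdot):=PA(A^TPA)^{-1/2}$ is $C^1$, and $P=U(\cdot)U(\cdot)^T$ because $P$ has rank $r$. Factor $Q=V(\cdot)V(\cdot)^T$ in the same way, and let $U,V$ be the values at $t$.

From $\langle P,Q\rangle\equiv0$ we get $U(\cdot)^TV(\cdot)\equiv0$, so $r+s\le q$. Differentiating this identity, we may define

$$B(h):=\dot U(h)^TV=-U^T\dot V(h).$$

Then $U(t+h)^TV=B(h)+o(\|h\|)$ and $U^TV(t+h)=-B(h)+o(\|h\|)$, which gives (9). The product rule gives the first two formulas in (10). Finally,

$$\langle\dot P(h),\dot Q(h')\rangle=2\langle\dot P(h)V,\dot V(h')\rangle=2\langle B(h),U^T\dot V(h')\rangle=-2\langle B(h),B(h')\rangle.\qquad∎$$

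Using Lemmas 3 and 4, we obtain the equivalence. Passing from a lift to a factorization such as (12) below is an idea from [5]. Here we must also control the dimensions spanned by the two factors, although $X$ and $Y$ may share all their variables.

**Proposition 1.** *For all $n\ge3$ and $k\ge0$, the number $q(n,k)$ is the least value of $r+s$ for which $\mathbb R^{r\times s}$ has a subspace $\mathcal B$ with $\dim\mathcal B=n-2$ and $g(\mathcal B)\le k+2$.*

*Proof.* By Lemma 3, it suffices to derive such a subspace, with $r+s\le q$, from a monotone reduction of order $q$.

The S-lemma [8] states that, if a quadratic form $a$ is somewhere positive and a quadratic form $b$ is nonnegative wherever $a$ is, then $b-\lambda a\ge0$ for some $\lambda\ge0$. So, by (3), the form $\langle X(p),Y(p)\rangle-\lambda\langle x,y\rangle$ is positive semidefinite for some $\lambda\ge0$. It vanishes on $\Sigma$, so $\Sigma$ lies in its null space. Hence

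$$\omega(p,p')=\lambda\big(\langle x,y'\rangle+\langle x',y\rangle\big)\qquad\forall p,p'\in\Sigma.\tag{11}$$

If $\lambda=0$, then $\Sigma$ is closed under addition. This is impossible, because $(x(t),0)$ and $(0,y(t'))$ satisfy (1) while their sum does not for $t\ne t'$. After rescaling $X$, we may assume $\lambda=1$.

Let $W$ be the span of $\{p\in\Sigma\mid x=0\}$. For any two points $p,p'$ of this set, (11) gives $\omega(p,p')=0$ and hence $X(p)Y(p')=0$. So there are complementary orthogonal projectors $E$ and $E'=I-E$ such that

$$EY(p')E=Y(p'),\qquad E'X(p')E'=X(p')\qquad\forall p'\in W.$$

Define

$$\hat X(p):=EX(p)E+E'Y(p)E',\qquad\hat Y(p):=X(p)+Y(p).$$

Both are positive semidefinite on $\Sigma$. For $p'\in W$ and any $p$, we have $\hat X(p')=0$ and $\langle\hat X(p),\hat Y(p')\rangle=\omega(p,p')$. Since $\hat X$ vanishes on $W$, the spaces $\mathcal X:=\hat X(\mathbb R^{2n+k})$ and $\mathcal Y:=\hat Y(W)$ satisfy

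$$\dim\mathcal X+\dim\mathcal Y\le2n+k.$$

By the selection principle, on some nonempty open set there are $C^1$ mappings $t\mapsto(x(t),0,u(t))$ and $t\mapsto(0,y(t),\tilde u(t))$ into $\Sigma$. Let $P(t)\in\mathcal X$ be the image of the first under $\hat X$, and $Q(t)\in\mathcal Y$ the image of the second under $\hat Y$. We may assume that $P$ and $Q$ have constant ranks. By (8) and (11),

$$\langle P(t),Q(t')\rangle=\|t-t'\|^2.\tag{12}$$

Apply Lemma 4 at some $t$. Taking traces in (9) gives $\|B(h)\|=\|h\|$, so the range $\mathcal B$ of $B$ has dimension $d$.

Consider the linear mapping $Z\mapsto V^TZV$ on $\mathcal X$. Its range is closed, so it contains $\mathcal R(\mathcal B)$ by (9). Its kernel contains all the matrices $\tau P(t)+\dot P(h)$, by (10). These form a space of dimension $d+1=n-1$, because $(\tau P(t)+\dot P(h))V=UB(h)$ vanishes only for $h=0$, and $P(t)\ne0$. Thus

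$$\dim\mathcal R(\mathcal B)\le\dim\mathcal X-(n-1).$$

Symmetrically, $\dim\mathcal L(\mathcal B)\le\dim\mathcal Y-(n-1)$. Adding the two gives $g(\mathcal B)\le k+2$. ∎

Using Lemma 2 and Proposition 1, we now prove our main result.

**Proposition 2.** *Let $n\ge3$, $k\ge0$ and $J:=\lfloor k/2\rfloor+1$.*

(a) *If $k\le1$ or $8J\le n-2$, then $q(n,k)=2H(n-2,J)$. In the latter case,*

$$J2^{(n-2)/(2J)}\le q(n,k)\le4J2^{(n-2)/(2J)},$$

*with equality on the left when $8J$ divides $n-2$.*

(b) *If $8J>n-2$, then*

$$\max\Big\{\tfrac83(n-k-4),\ 2\sqrt{n-2}\Big\}\le q(n,k)\le\tfrac83(n-k-4)_++10\sqrt n+21.$$

(c) *If $k\ge n+3\sqrt n$, then $q(n,k)=\lceil2\sqrt{n-2}\,\rceil$.*

*Proof.* (a) Let $r_1,\dots,r_j$ attain $H(d,J)$. Choose Hurwitz spaces $\mathcal H_i\subseteq\mathbb R^{r_i\times r_i}$ whose dimensions $m_i$ add up to $d$. Minimality implies $m_i\ge1$. The space

$$\mathcal B=\{\operatorname{diag}(B_1,\dots,B_j)\mid B_i\in\mathcal H_i\}\tag{13}$$

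has $g(\mathcal B)=2j\le k+2$. Hence $q(n,k)\le2H(d,J)$.

Conversely, let $\mathcal B\subseteq\mathbb R^{r\times s}$ have dimension $d$ and $g(\mathcal B)\le k+2\le2J+1$. Take $j,e,r_i$ from Lemma 2 and put $\nu:=J-j$. Lemma 2(b) gives $\nu\ge0$ and $e\le2\nu+1$. Lemma 2(c) gives $e=0$ if $\nu=0$. So $e\le3\nu$ in all cases.

Replace each $r_i$ by the largest power of 2 that divides it, which leaves $\rho(r_i)$ unchanged. Then, up to $\nu$ times, replace an entry of the list that is at least 16 by its two halves. Each step preserves the sum of the entries and, by Property 1(c), raises the sum of their $\rho$-values by at least 4.

*Case (1): all $\nu$ steps can be carried out.* This includes $k\le1$, where $\nu=0$. We obtain $J$ integers whose sum is at most $\min\{r,s\}$ and whose $\rho$-values add up to at least $d-e+4\nu\ge d$. Thus $r+s\ge2H(d,J)$.

*Case (2): all entries are at most 8 after $\nu'<\nu$ steps.* Then $d-e+4\nu'\le8(j+\nu')$. Hence $d\le8j+4\nu'+3\nu<8J$, contrary to the assumption.

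The remaining claims follow from Lemma 1.

(b) Let $\mathcal B$ be as in Proposition 1. By Lemma 2 and Property 1(b),

$$\Delta:=n-k-4\le d-g(\mathcal B)\le\sum_{i=1}^j(\rho(r_i)-2)\le\tfrac34\sum_{i=1}^jr_i\le\tfrac38(r+s).$$

Also $d\le rs\le(r+s)^2/4$. This proves the lower bound, in fact for every $k$.

For the upper bound, note that if $N\ge1$ is an integer and $m=\lceil\sqrt N\rceil$, then

$$m(m+1)=(m-1)^2+3(m-1)+2\le N+3\sqrt N+1.\tag{14}$$

Put

$$i:=\min\Big\{\lceil d/8\rceil,\ \big\lceil(\Delta_++3\sqrt d+1)/6\big\rceil\Big\},\qquad m:=\Big\lceil\sqrt{(d-8i)_+}\Big\rceil.$$

Form the block diagonal sum of $\mathbb R^{m\times m}$ and $i$ copies of an 8-dimensional Hurwitz space in $\mathbb R^{8\times8}$ (multiplication by octonions). Let $\mathcal B$ be any $d$-dimensional subspace of it. Then $g(\mathcal B)\le2i+m(m+1)$.

If $i=\lceil d/8\rceil$, then $m=0$ and $g(\mathcal B)\le2J\le k+2$. Otherwise $d-8i\ge1$, and (14) gives $g(\mathcal B)\le d-6i+3\sqrt d+1\le d-\Delta=k+2$. In both cases,

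$$q(n,k)\le16i+2m\le\tfrac83\Delta_++10\sqrt d+21.$$

(c) The lower bound was proved in (b). Let $q:=\lceil2\sqrt d\,\rceil$, $r:=\lfloor q/2\rfloor$ and $s:=\lceil q/2\rceil$. Then $rs=\lfloor q^2/4\rfloor\ge d$ and $r,s\le\lceil\sqrt d\,\rceil$. By (14), any $d$-dimensional subspace of $\mathbb R^{r\times s}$ has $g\le d+3\sqrt d+1\le k+2$. ∎

The order in (c), and the lift that attains it, are those of [7]. Part (c) only records how many variables suffice to reach that order. Table 1 illustrates the proposition.

**Table 1.** Exact values for $n=130$. The arrow reduction has order 130 and $k=8385$.

| $k$ | 0, 1 | 2, 3 | 6, 7 | 14, 15 | 30, 31 | $\ge165$ |
|---|---|---|---|---|---|---|
| $q(130,k)$ | $2^{64}$ | $2^{33}$ | $2^{18}$ | 2048 | 256 | 23 |

## 5. Reductions that need not be monotone

In (7) and (13), each additional block costs one auxiliary variable in $X$ and one in $Y$. Without (3), a single variable can serve both. Using Lemmas 1, 2 and 4, we show that, for $k\le n/5-2$, essentially nothing more can be gained.

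**Proposition 3.** *Let $n\ge3$.*

(a) *$\bar q(n,0)=q(n,0)=2H(n-2,1)$.*

(b) *If $5(k+1)\le n-2$, then $\bar q(n,k)\ge\frac12(k+1)\,2^{(n-2)/(2k+2)}$.*

(c) *If $k\ge2$, then $\bar q(n,k)\le4(k-1)\,2^{(n-2)/(2k-2)}+2n+2$.*

*Proof.* (a), (b) Take any reduction of order $q$. Let $W$ now denote the space of points $((\tau,z),(\tau,-z),u)$, which has dimension $n+k$. The first two components of such a point satisfy (1) if and only if $\tau=\|z\|$. By the selection principle, on some nonempty open set there is a $C^1$ mapping

$$p(t)=(x(t),2y(t),u(t))\in W\cap\Sigma$$

such that $P(t):=X(p(t))$ and $Q(t):=Y(p(t))$ have constant ranks.

For $t\ne t'$, (8) shows that $p(t)+p(t')\notin\Sigma$. Hence $\omega(p(t),p(t'))>0=\omega(p(t'),p(t'))$. So the $C^1$ mapping $t\mapsto\omega(p(t),\cdot)$ into the dual of $W$ is injective. By the constant rank theorem, its derivative $h\mapsto\omega(\dot p(h),\cdot)$ is injective at some $t$. Apply Lemma 4 there, and let $\mathcal B$ be the range of $B$.

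The space $\mathcal T:=\{\tau p(t)+\dot p(h)\mid\tau\in\mathbb R,\ h\in\mathbb R^d\}$ has dimension $n-1$, as its first component shows. Thus it has codimension $k+1$ in $W$. The linear mapping $w\mapsto(V^TX(w)V,\,U^TY(w)U)$ on $W$ vanishes on $\mathcal T$, by (10). Its range contains every pair $(B(h)^TB(h),B(h)B(h)^T)$, by (9). Therefore

$$c(\mathcal B)\le k+1.$$

Also, by (10),

$$\omega(\dot p(h),p(t))=0,\qquad\omega(\dot p(h),\dot p(h'))=-4\langle B(h),B(h')\rangle.\tag{15}$$

So $h\mapsto\omega(\dot p(h),\cdot)$ maps $\ker B$ injectively into the annihilator of $\mathcal T$. Hence $\dim\mathcal B\ge d-(k+1)$.

If $5(k+1)\le d$, then Lemma 2 applies with $j+e\le k+1$, and it gives

$$q\ge r+s\ge2H\big(d-2(k+1),\,k+1\big).$$

Lemma 1 now yields (b).

If $k=0$, then $\omega(w,w)$ is a nonzero quadratic form in $(\tau,z)$ that vanishes whenever $\tau=\|z\|$. It is therefore a nonzero multiple of $\tau^2-\|z\|^2$. The latter form has value $-4\|h\|^2$ at $\dot x(h)$, so $B$ is injective by (15). Since $c(\mathcal B)\le1$, Lemma 2 gives $j=1$ and $e=0$, whence $q\ge2H(d,1)$. With Proposition 2(a), this proves (a).

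(c) Take the spaces $\mathcal H_i$ of (13) for $J=k-1$, and let $M_i$ be their mappings from Property 1(d). Write

$$x_2-y_2=(\tau_0,h_1,\dots,h_j)\in\mathbb R\times\mathbb R^{m_1}\times\dots\times\mathbb R^{m_j}.$$

Introduce the $j+1\le k$ auxiliary variables $\tau_1,\dots,\tau_j,\mu$. Let $(X,Y)$ be block diagonal with the following pairs of blocks:

$$\big(M_i(\tau_i,\tau_{i-1},h_i),\ M_i(\tau_i,-\tau_{i-1},-h_i)\big),\quad i=1,\dots,j,$$

$$(L_x,0),\qquad(0,L_y),\qquad(x_1-\mu,\ y_1-\mu),\qquad(\mu,\ x_1+y_1-\tau_j).$$

For the first $j$ pairs, (2) says that $\tau_i=\|(\tau_{i-1},h_i)\|$, so that $\tau_j=\|x_2-y_2\|$. For the next three, it says that $x,y\in\mathcal K^n$ and $\mu=\min\{x_1,y_1\}$. The last pair is then nonnegative. It satisfies (2) if and only if $x=0$, or $y=0$, or $\|x_2-y_2\|=x_1+y_1$. For $x,y\in\mathcal K^n$, this is equivalent to $\langle x,y\rangle=0$, by the equality case of the Cauchy–Schwarz inequality. The order is $2H(d,k-1)+2n+2$, and Lemma 1 gives (c). ∎

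Propositions 2 and 3 together determine the cost of polynomial order.

**Corollary 1.** *Fix $\gamma>1$ and let $n\to\infty$. The least $k$ with $q(n,k)\le n^\gamma$ and the least $k$ with $\bar q(n,k)\le n^\gamma$ are, respectively,*

$$(1+o(1))\frac{n}{(\gamma-1)\log_2n}\qquad\text{and}\qquad(1+o(1))\frac{n}{2(\gamma-1)\log_2n}.$$

*Proof.* Let $k=\lfloor\theta n/\log_2n\rfloor$ with $\theta>0$ fixed. Proposition 2(a) gives $q(n,k)=n^{1+1/\theta+o(1)}$. Proposition 3(b), (c) gives $\bar q(n,k)=n^{1+1/(2\theta)+o(1)}$. Both quantities are nonincreasing in $k$. ∎

## 6. Stationary points of the composed merit function

In this section we return to merit functions. The Fischer–Burmeister merit function for SDCP [13] is

$$\Psi(X,Y):=\tfrac12\|(X^2+Y^2)^{1/2}-X-Y\|^2.$$

As in [2], $\nabla F$ denotes the transposed Jacobian, and we assume that $\nabla F,-\nabla G$ are column monotone:

$$\nabla F(\zeta)\eta+\nabla G(\zeta)\xi=0\quad\Longrightarrow\quad\langle\eta,\xi\rangle\le0\qquad\forall\zeta,\eta,\xi\in\mathbb R^n.\tag{16}$$

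We need the following result of Chen and Tseng.

**Lemma 5.** ([2, Proposition 2 and Lemma 6(b)]) *The function $\psi_{\rm FB}$ is continuously differentiable, and $\langle\nabla_x\psi_{\rm FB},\nabla_y\psi_{\rm FB}\rangle\ge0$, with equality exactly where $\psi_{\rm FB}=0$.*

Using it, we show that the auxiliary variables in the optimal reductions of Proposition 2(a) create no spurious stationary points.

**Proposition 4.** *Let $X,Y$ be given by* (7) *and* (13)*, and let $F,G$ be continuously differentiable and satisfy* (16)*. Then*

$$f(\zeta,u):=\Psi\big(X(F(\zeta),G(\zeta),u),\ Y(F(\zeta),G(\zeta),u)\big)$$

*is continuously differentiable, and $\zeta$ solves SOCCP whenever $\nabla f(\zeta,u)=0$.*

*Proof.* For (13), the spaces $\mathcal R(\mathcal B)$ and $\mathcal L(\mathcal B)$ consist of block diagonal matrices with scalar blocks. So, after a common permutation of rows and columns, $X$ and $Y$ are block diagonal with blocks $M_i(v^i)/\sqrt{2r_i}$ and $M_i(w^i)/\sqrt{2r_i}$. Here $v=(v^1,\dots,v^j)$ and $w=(w^1,\dots,w^j)$ lie in $\mathbb R^{n+2(j-1)}$. By Property 1(d),

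$$\Psi(X,Y)=\sum_{i=1}^j\psi_{\rm FB}(v^i,w^i)=:\psi(v,w),\qquad\langle v,w\rangle=\langle X,Y\rangle=\langle x,y\rangle.$$

In particular, $f$ is continuously differentiable by Lemma 5.

Write $v=A_1x+C_1u_1$ and $w=A_2y+C_2u_2$ with $u_1,u_2\in\mathbb R^{j-1}$. By (7), the matrices $[A_1\ C_1]$ and $[A_2\ C_2]$ have full column rank. The identity $\langle v,w\rangle=\langle x,y\rangle$ gives

$$A_1^TA_2=I,\qquad A_1^TC_2=0,\qquad C_1^TA_2=0,\qquad C_1^TC_2=0.$$

Counting dimensions, $\ker C_1^T$ is the range of $[A_2\ C_2]$, and $\ker C_2^T$ is the range of $[A_1\ C_1]$.

At a stationary point, $a:=\nabla_v\psi$ and $b:=\nabla_w\psi$ satisfy

$$C_1^Ta=0,\qquad C_2^Tb=0,\qquad\nabla F(\zeta)A_1^Ta+\nabla G(\zeta)A_2^Tb=0.$$

Thus $a=A_2\eta+C_2\eta'$ and $b=A_1\xi+C_1\xi'$, where necessarily $\eta=A_1^Ta$ and $\xi=A_2^Tb$. By (16), $\langle a,b\rangle=\langle\eta,\xi\rangle\le0$. Lemma 5, applied to each block, gives $\psi(v,w)=0$. Hence (2) holds, and so does (1). ∎

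## 7. Conclusions and final remarks

The failure of $(x,y)\mapsto(L_x,L_y)$ noted in [2] is shared by every linear mapping into matrices of order less than $2H(n-2,1)\approx2^{n/2}$. The $n(n-1)/2$ auxiliary variables of the arrow reduction can be cut to $\Theta(n/\log n)$ at polynomial order, and no further. For monotone reductions we have found the least order exactly in the ranges of Proposition 2(a), (c), and up to $O(\sqrt n)$ in between.

The lower bound in Proposition 1 uses little about $\mathcal K^n$. Consider the condition $x\in\mathcal K$, $y\in\mathcal K^*$, $\langle x,y\rangle=0$ for a closed convex cone $\mathcal K\subseteq\mathbb R^n$. Suppose there are semialgebraic mappings $x(t)\in\mathcal K$ and $y(t)\in\mathcal K^*$ on a nonempty open subset of $\mathbb R^{n-2}$ with

$$\langle x(t),y(t)\rangle=0,\qquad\langle x(t),y(t')\rangle\ge\|t-t'\|^2.$$

The same proof then gives $\|B(h)\|\ge\|h\|$, so every monotone reduction for $\mathcal K$ with $k$ auxiliary variables has order at least $q(n,k)$. This covers the $p$-order cones with rational $p\in(1,\infty)$, whose cross sections have positive curvature at boundary points with no zero coordinate.

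Some questions remain. We have not determined the $O(\sqrt n)$ term in Proposition 2(b). For fixed $k\ge1$, Proposition 3 leaves a gap in the exponential rate of $\bar q(n,k)$. For a product of second-order cones, our constructions apply to each factor, but we have not shown that treating the factors separately is optimal. Nonlinear reductions are not covered by our lower bounds.

## References

1. Ben-Tal, A., Nemirovski, A.: On polyhedral approximations of the second-order cone. Math. Oper. Res. **26**, 193–205 (2001)
2. Chen, J.-S., Tseng, P.: An unconstrained smooth minimization reformulation of the second-order cone complementarity problem. Math. Program. Ser. B **104**, 293–327 (2005)
3. van den Dries, L.: Tame Topology and O-minimal Structures. Cambridge University Press, Cambridge, 1998
4. Effros, E.G., Størmer, E.: Positive projections and Jordan structure in operator algebras. Math. Scand. **45**, 127–138 (1979)
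5. Gouveia, J., Parrilo, P.A., Thomas, R.R.: Lifts of convex sets and cone factorizations. Math. Oper. Res. **38**, 248–264 (2013)
6. Kummer, M.: Two results on the size of spectrahedral descriptions. SIAM J. Optim. **26**, 589–601 (2016)
7. Li, G., Shu, K.: Bounds on the semidefinite programming complexity of the Euclidean ball. Preprint, arXiv:2609.21089, September 2026
8. Pólik, I., Terlaky, T.: A survey of the S-lemma. SIAM Rev. **49**, 371–418 (2007)
9. Prakash, A., Sikora, J., Varvitsiotis, A., Wei, Z.: Completely positive semidefinite rank. Math. Program. **171**, 397–431 (2018)
10. Schmieta, S., Alizadeh, F.: Associative and Jordan algebras, and polynomial time interior-point algorithms for symmetric cones. Math. Oper. Res. **26**, 543–564 (2001)
11. Shapiro, D.B.: Compositions of Quadratic Forms. de Gruyter, Berlin, 2000
12. Sim, C.-K., Zhao, G.: A note on treating a second order cone program as a special case of a semidefinite program. Math. Program. **102**, 609–613 (2005)
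13. Tseng, P.: Merit functions for semi-definite complementarity problems. Math. Program. **83**, 159–185 (1998)
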